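# Causal Identification in Quasi-Symmetric and Logistic Graphical Models with Hidden Variables

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study directed quasi-symmetric graphical models. They consist of multinomial logit regressions without interactions between regressors, and a coloured arrow carries a symmetric matrix of coefficients. We prove that such a model, when it holds exactly, can establish its own causal interpretation. The data may come from any acyclic system of finitely many categorical variables with positive probabilities, and any of these variables may be hidden. The association terms of the system are arbitrary, and its main effects need only avoid a set of Lebesgue measure zero. If the log normalizing constant of a regression lies outside the undirected two-factor quasi-symmetric model on the same skeleton, then that regression is the causal mechanism of its response, which has no hidden direct cause. For a binary response, the condition holds whenever three or more regressors have non-zero coefficients, even in a complete graph. We also determine which directed graphs without repeated colours define the same model.

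*Key words:* causal discovery, directed acyclic graphs, hidden confounding, homologous variables, logistic networks, Markov equivalence, quasi-symmetry

## 1. Introduction

Categorical variables recorded on a common scale are called homologous. Their association is often well described by the quasi-symmetric (QS) model of Caussinus (1966), in which interactions are symmetric and main effects are free. Gottard *et al.* (2011) combined this structure with conditional independence, using coloured undirected graphs in the manner of Højsgaard & Lauritzen (2008). They closed by suggesting a version for directed acyclic graphs (DAGs).

Arrows raise two questions that undirected edges do not. Can the distribution determine their direction? If it can, might the same distribution still be produced by variables that were never recorded?

As an illustration, let $X_a$, $X_b$ and $X_v$ be three ratings on a three-point scale. Suppose that the marginal table of $X_a$ and $X_b$ is QS, and that $X_v$ follows a multinomial logit regression on both, with no interaction between them. The graph is complete, so conditional independence says nothing about causation. We shall see that one further contrast of the table can show that $X_a$ and $X_b$ are direct causes of $X_v$ and that $X_v$ has no other direct cause. The conclusion requires that the main effects of the generating system are not specially tuned.

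With unrestricted regressions, a DAG is determined only up to its skeleton and unshielded colliders (Frydenberg, 1990; Verma & Pearl, 1990; Chickering, 1995). Deng & Aragam (2025) discuss this for binary data. When there are hidden variables, patterns of conditional independence can still show that some arrows are causal (Spirtes *et al.*, 2000), but they require missing edges.

Restrictions on the regressions give more. Examples are non-Gaussian errors (Shimizu *et al.*, 2006), equal error variances (Peters & Bühlmann, 2014) and coloured Gaussian coefficients (Boege *et al.*, 2024). For discrete data, there are additive noise models (Peters *et al.*, 2011) and ordinal regressions on relabelled categories (Ni, 2022). These results assume that no common cause is hidden. Tashiro *et al.* (2014) allow hidden causes in linear non-Gaussian systems.

Our models without colours are the sigmoid belief networks of Neal (1992) and the multi-logit networks of Gu *et al.* (2019). The closest earlier idea is due to Sun *et al.* (2006) and Janzing *et al.* (2009). They observed that second-order exponential regressions, which include logistic ones, can give different models for Markov equivalent graphs, and they proposed using this to choose causal directions. It is also well known that omitting a covariate distorts a logistic regression (Gail *et al.*, 1984). A causal conclusion needs more than these observations. One must exclude every arrangement of hidden causes, mediators and reversed arrows whose distortions cancel.

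In this article, we prove such an exclusion for all finite acyclic systems of categorical variables with positive probabilities. The true mechanisms are not assumed to belong to the fitted class, and faithfulness is not assumed. As in the usual argument for faithfulness (Meek, 1995), a null set of parameters is removed. Here it is a null set of main effects alone, for each fixed choice of association terms. The result therefore covers symmetric, tied and context-specific associations. It concerns the population distribution and assumes that the fitted model holds exactly.

Section 2 defines the models and states the main theorem. Section 3 analyses regressions with omitted causes. Section 4 proves the main theorem and characterizes equivalent graphs. Section 5 gives examples, and section 6 discusses limitations. The algebraic facts that we use are collected in the appendix.

## 2. Directed QS models

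### 2.1. Logit regressions with coloured arrows

Let $X_v$, $v\in O$, be the observed variables, where $X_v$ has $r_v\ge2$ categories. A *coloured DAG* $H$ on $O$ has arrows that are either black or coloured. A coloured arrow must join homologous variables.

**Definition 1.** *The directed QS model $\mathcal M(H)$ consists of the distributions $p(x)=\prod_{v\in O}p(x_v\mid x_{\mathrm{pa}_H(v)})$ with*

$$\log p(x_v\mid x_{\mathrm{pa}_H(v)})=\lambda^v(x_v)+\sum_{y\in \mathrm{pa}_H(v)}\lambda^{vy}(x_v,x_y)-\zeta_v(x), \tag{1}$$

*where*

$$\zeta_v(x)=\log\sum_{i=1}^{r_v}\exp\Big\{\lambda^v(i)+\sum_{y\in \mathrm{pa}_H(v)}\lambda^{vy}(i,x_y)\Big\}. \tag{2}$$

*Each $\lambda$ term sums to zero over each index. The matrix $\lambda^{vy}$ is symmetric if the arrow $y\to v$ is coloured, and arrows of the same colour have equal matrices.*

The parameters are linear contrasts of log conditional probabilities, so they are determined by $p$. We call a parent $y$ of $v$ *active* if $\lambda^{vy}\neq0$, and we call $\zeta_v$ the *normalizer* of $v$.

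Write $\Delta_a$ for the difference between two categories of $X_a$, with the other variables held fixed. The regression of $X_v$ on a set of variables is *additive* if it has the form (1). Equivalently, all differences $\Delta_v\Delta_a\Delta_b\log p$ vanish in the joint table of $X_v$ and these variables, for distinct regressors $a$ and $b$.

Let $\mathcal A(H)$ be the linear space spanned by the functions of a single variable and by the two-factor terms on adjacent pairs of $H$, these terms being symmetric on coloured pairs. No equalities between different pairs are imposed. Thus $\mathcal A(H)$ is the two-factor part of the undirected model of Gottard *et al.* (2011) on the skeleton of $H$, with a separate colour for each coloured edge.

**Definition 2.** *For $p\in\mathcal M(H)$, a node $v$ is certified if $\zeta_v\notin\mathcal A(H)$.*

In words, $v$ is certified if its normalizer has any of the following:

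- an interaction of three or more factors;
- an interaction between two non-adjacent parents;
- an asymmetric interaction between two parents joined by a coloured arrow.

This is a property of $H$ and the observed distribution. By (1), if $p\in\mathcal M(H)$ but $\log p\notin\mathcal A(H)$, then at least one node is certified.

### 2.2. Causal systems with hidden variables

We now describe the process that generates the data.

**Definition 3.** *A causal system consists of categorical variables $X_w$, $w\in V=\{1,\dots,d\}$, numbered in causal order, and a strictly positive probability vector $z_w(\cdot\mid x_{<w})$ for each $w$ and each configuration $x_{<w}$ of its predecessors. Given main effects $\alpha_w\in\mathbb R^{r_w}$, put $t_w(i)=\exp\alpha_w(i)$. The mechanism of $w$ is*

$$p(x_w\mid x_{<w})=\frac{t_w(x_w)\,z_w(x_w\mid x_{<w})}{\langle t_w,z_w(\cdot\mid x_{<w})\rangle}, \tag{3}$$

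*where $\langle\cdot,\cdot\rangle$ is the usual inner product. The joint distribution is the product of the mechanisms. The direct causes of $w$ are the predecessors on which $z_w$ depends.*

The vectors $z_w$ are arbitrary, so every causal Bayesian network with finite state spaces and positive probabilities is of this form. Changing $\alpha$ shifts the intercepts of the logits in (3) and leaves the odds ratios of each mechanism unchanged. An intervention $\mathrm{do}(x_A)$ replaces the mechanisms of the nodes in $A$ by point masses (Pearl, 2009).

We observe only the margin $p_O$ on a subset $O\subseteq V$. The causal order is unknown, as are the number, positions and numbers of categories of the hidden variables.

### 2.3. The main result

**Theorem 1.** *Fix a causal system and a set $O$ of observed variables. For all main effects $\alpha$ outside a set of Lebesgue measure zero, the following statements hold for every coloured DAG $H$ with $p_O\in\mathcal M(H)$ and every $v\in O$.*

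(i) *If $v$ is certified, then its direct causes are exactly its active parents in $H$, and the regression (1) is its mechanism (3). In particular, $v$ has no hidden direct cause.*

(ii) *If $X_v$ is binary and $v$ has at least three active parents, or two non-adjacent active parents, then $v$ is certified.*

(iii) *If $v$ has at least three direct causes and all its direct causes are observed, then $v$ is certified.*

The graph $H$ need not be sparse or minimal, and it need not agree with the causal order. For binary variables, the three parts give an exact correspondence. In any logistic network that holds for the observed margin, the sets of three or more active parents are precisely the fully observed sets of three or more direct causes.

**Corollary 1.** *Under the conditions of theorem 1, let $A$ be a set of certified nodes. Then*

$$p\{x_{O\setminus A}\mid \mathrm{do}(x_A)\}=\prod_{v\in O\setminus A}p(x_v\mid x_{\mathrm{pa}_H(v)}).$$

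*Proof.* The left side is obtained by dividing $p(x_V)$ by the mechanisms of the nodes in $A$ and summing over the hidden variables. By theorem 1(i), these mechanisms are the regressions (1), so they can be taken outside the sum. What remains is $p_O$ divided by these regressions. ∎

The formula is valid even when other arrows of $H$ are reversed or confounded.

## 3. Regressions with omitted causes

Throughout this section, fix a causal system and a subset $R\subseteq V$, and call the nodes outside $R$ *omitted*. A cell $x$ is a configuration of $X_R$. Its probability $p(x)$ is a rational function of $t=(t_w)$.

To *freeze* a node $w$ at category $k$ is to let $t_w$ tend to the $k$th unit vector. The mechanism of $w$ then tends to the point mass at $k$.

### 3.1. Factorization of cell probabilities

Borrowing a term from Smith & Anderson (2008), we call the random vector $S_w=z_w(\cdot\mid X_{<w})$ the *stage* of $w$. For $w\in R$, the *label* $L_w(x)$ is the conditional distribution of $S_w$ given $X_R=x$, regarded as a function of $t$. Two labels are equal if they agree for all $t$. The support $\Sigma$ of a label is finite and does not depend on $t$. Its elements are probability vectors, so the linear forms $\langle t_w,z\rangle$, $z\in\Sigma$, are pairwise non-proportional.

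Let $K$ be the field of real rational functions of the $t_u$ with $u\ne w$. Grouping the configurations of the omitted variables by the value of $S_w$ gives

$$p(x)=t_w(x_w)\,\kappa\sum_{z\in\Sigma}\frac{c_z}{\langle t_w,z\rangle}
=\frac{t_w(x_w)\,\kappa\,Q}{\prod_{z\in\Sigma}\langle t_w,z\rangle},
\qquad Q=\sum_{z\in\Sigma}c_z\prod_{z'\in\Sigma\setminus\{z\}}\langle t_w,z'\rangle. \tag{4}$$

Here $\kappa$ and the $c_z$ are elements of $K$ taking positive values, with $\sum_z c_z=1$. The label assigns to $z$ a probability proportional to $c_z/\langle t_w,z\rangle$, so the label and the array $c=(c_z)$ determine each other. Also, $Q=1$ at $t_w=(1,\dots,1)$. Two such polynomials are therefore proportional over $K$ only if they are equal.

**Lemma 1.** *Suppose that $|\Sigma|\ge2$.*

(i) *The coefficients of $Q$ are not all constant, and $Q$ determines $\Sigma$ and $c$.*

(ii) *$Q$ is irreducible in $K[t_w]$.*

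*Proof.* (i) Freeze all the omitted variables at a configuration $h$. Then $c$ tends to the point mass at the stage $S_w(x,h)$. Hence $Q$ tends to the product of the forms $\langle t_w,z\rangle$ over the other elements of $\Sigma$. As $h$ varies, at least two different limits arise, and their linear factors together give $\Sigma$. Fact A2 in the appendix then shows that $Q$ determines $c$.

(ii) We use induction on the number of omitted nodes, of which there is at least one. Let $u$ be the first, so that its mechanism depends only on $x$. For each category $k$ of $u$, form a smaller system by deleting $u$ and setting $x_u=k$ in the later mechanisms. Denote its quantities in (4) by $\Sigma^k$, $c^k$, $\kappa^k$ and $Q^k$. They are defined over the subfield $K_0$ of functions free of $t_u$. We have $\Sigma=\bigcup_k\Sigma^k$, and $Q$ is proportional over $K$ to

$$\sum_k t_u(k)\,z_u(k\mid x)\,\kappa^k A_k,\qquad A_k=Q^k\prod_{z\in\Sigma\setminus\Sigma^k}\langle t_w,z\rangle .$$

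If all the $c^k$ are equal, then $Q=Q^1$, which is irreducible by induction and fact A3.

Otherwise, we claim that the $A_k$ have no common factor. By induction and (i), each $Q^k$ is either 1 or an irreducible polynomial not proportional to any form $\langle t_w,z\rangle$. No such form divides every $A_k$, because each $z\in\Sigma$ belongs to some $\Sigma^k$. A common irreducible factor would thus be proportional to every $Q^k$, and (i) would make all the $c^k$ equal. This proves the claim, and irreducibility follows from fact A3. ∎

**Lemma 2.** *Let $w\in R$, and let $n(x)$ be real numbers such that $\sum_x n(x)\log p(x)$ does not depend on $t_w$. Then the $n(x)$ sum to zero over the cells having any given label $L_w(x)$.*

*Proof.* Substitute (4) and apply fact A2. By lemma 1, each label with $|\Sigma|\ge2$ contributes an irreducible factor $Q$ that occurs for no other label. Its total coefficient is therefore zero. Once these labels have cancelled, each remaining label has $\Sigma=\{z\}$ and contributes its own factor $\langle t_w,z\rangle$, whose coefficient must also vanish. ∎

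### 3.2. Consequences of additivity

A regression can remain additive when a cause of the response is omitted. The next result shows that the stage of the response can then be related to the regressors only in a very limited way.

**Proposition 1.** *Let $v\in R$ have an omitted direct cause. Suppose that the regression of $X_v$ on $X_{R\setminus\{v\}}$ is additive for every $t$. Then there is a category $j$ such that, on the cells with $x_v=j$, the label $L_v(x)$ depends on at most one coordinate of $x$.*

*Proof. Step 1: truncation.* Some label $L_v(x)$ has at least two support points and so depends on $t_v$. Let $u$ be the last node of $R$ such that some label $L_v(x)$ depends on $t_u$. Then $u\ge v$.

Freeze each node $w\in R$ with $w>u$ at $x_w$. This does not change $L_v(x)$. It replaces the factors of those nodes by 1, after which the omitted nodes beyond $u$ sum out. Hence $L_v(x)$ does not depend on the coordinates after $u$, and it equals the label in the system formed by the first $u$ nodes. The same limit shows that the regression of $X_v$ is additive in that system. We may therefore assume that $u=d$.

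By lemma 2, the indicator $\chi$ of the cells having any given label $L_v(x)$ satisfies

$$\Delta_v\Delta_a\Delta_b\,\chi=0\qquad\text{for distinct }a,b\in R\setminus\{v\}. \tag{5}$$

*Step 2: a shift acting on labels.* Let $g_x(s,z)$ be the conditional probability of $S_v=s$ and $S_u=z$ given $x$. We evaluate it at $t_u=(1,\dots,1)$ and regard it as a function of the other main effects. When $u=v$, it is supported on $s=z$. As in (4), the label $L_v(x)$ assigns to $s$ the probability

$$\frac{N_s}{Q},\qquad N_s=\sum_z g_x(s,z)\prod_{z'\ne z}\langle t_u,z'\rangle,$$

where $z$ and $z'$ range over the support of $L_u(x)$, and $Q=\sum_sN_s$ is the polynomial (4) of node $u$.

Call $x$ *linked* if $g_x$ is not the product of its two margins. By fact A2, this holds exactly when $L_v(x)$ depends on $t_u$. For a linked cell, $Q$ is irreducible and has the same degree as each $N_s$, so it is the reduced denominator of some $N_s/Q$. The label thus determines $Q$. By lemma 1 it then determines the support of $L_u(x)$, and by fact A2 it determines $g_x$. Conversely, $g_x$ determines the label. It follows that, for any non-product array $g$, the indicator of $\{x:g_x=g\}$ satisfies (5).

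Since $u$ is the last node, changing $x_u$ from $k$ to $k'$ multiplies $g_x(s,z)$ by $z(k')/z(k)$ and renormalizes it. This operation is invertible and preserves non-product arrays. Choose a linked cell $x^*$, and put $g^*=g_{x^*}$ and $k=x^*_u$. The support of $L_u(x^*)$ contains two different probability vectors, so we can choose $k'$ for which $z(k')/z(k)$ is not constant on it. Write $T$ for the operation associated with $k$ and $k'$. The arrays $T^ng^*$, $n\in\mathbb Z$, are then all distinct.

Let $\psi_n$ be the function of $x_{R\setminus\{u\}}$ that indicates whether $g_x=T^ng^*$ when $x_u=k$. The indicator of the same event when $x_u=k'$ is $\psi_{n-1}$. Only finitely many $\psi_n$ are non-zero, and $\psi_0=1$ at $x^*$.

*Step 3: the case $u=v$.* Equation (5) gives $\Delta_a\Delta_b\psi_{n-1}=\Delta_a\Delta_b\psi_n$ for every $n$. These differences vanish for large $n$, so they vanish for all $n$. Thus $\psi_0$ is a sum of functions of single coordinates. As it takes only the values 0 and 1, it depends on at most one coordinate, say $x_y$.

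Consequently, the distribution of $S_v$ given $x_{R\setminus\{v\}}$ is the same throughout the slice $x_y=x^*_y$, and so is the regression of $X_v$. By additivity, the regression then depends only on $x_y$ in the whole table. Now

$$p(X_v=k\mid x_{R\setminus\{v\}})=t_v(k)\sum_z P(S_v=z\mid x_{R\setminus\{v\}})\,\frac{z(k)}{\langle t_v,z\rangle},$$

and the probabilities on the right are free of $t_v$ because $v$ is last. By fact A2, they too depend only on $x_y$. The assertion follows with $j=k$.

*Step 4: the case $u>v$.* Taking $b=u$ in (5) and arguing in the same way gives $\Delta_v\Delta_a\psi_0=0$ for all $a\in R\setminus\{u,v\}$. Hence $\psi_0$ is the sum of a function of $x_v$ and a function of the remaining coordinates. Since it takes only the values 0 and 1, one of the two functions is constant.

Suppose that $\psi_0$ does not depend on $x_v$. Then all the cells obtained from $x^*$ by changing $x_v$ have the same label. Freeze the nodes of $R$ after $v$ at their values in $x^*$. The label tends to a distribution proportional to $m_s\,s(x_v)/\langle t_v,s\rangle$, where $m_s>0$ does not depend on $x_v$. Because $x^*$ is linked, there are two distinct support points $s$ and $s'$. The ratio $s(i)/s'(i)$ would have to be constant in $i$, which is impossible for distinct probability vectors.

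So $\psi_0$ depends only on $x_v$. With $j=x_v^*$, every cell having $x_v=j$ and $x_u=k$ satisfies $g_x=g^*$. On the cells with $x_v=j$, the array $g_x$, and hence the label, is therefore determined by $x_u$. ∎

## 4. Properties of directed QS models

### 4.1. Interactions of the normalizer

For a function $f(x_a,x_b)$ of two homologous variables, the interaction is symmetric exactly when all the *cycle differences*

$$f(k,l)+f(l,m)+f(m,k)-f(l,k)-f(m,l)-f(k,m) \tag{6}$$

vanish.

**Lemma 3.** *Fix the matrices $\lambda^{vy}$ in (2), and regard $\zeta_v$ as a function of the main effect $\lambda^v$.*

(i) *For any distinct active parents $y_1,\dots,y_m$, $m\ge1$, some difference $\Delta_{y_1}\cdots\Delta_{y_m}\zeta_v$ is a non-constant function of $\lambda^v$.*

(ii) *Suppose that the only active parents are two homologous variables $a$ and $b$. If $\lambda^{va}\ne\lambda^{vb}$ and $\lambda^{va}$ has at least three distinct columns, then some cycle difference of $\zeta_v$ is a non-constant function of $\lambda^v$.*

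*Proof.* Put $\eta(x)=\sum_y\lambda^{vy}(\cdot,x_y)$. These vectors have zero sum, so distinct values of $\eta(x)$ make $\exp\zeta_v(x)$ non-proportional linear forms in $\exp\lambda^v$. Let $D$ be one of the differences in the statement, and suppose that $D\zeta_v$ is constant. Since $D$ annihilates constants, the zero-sum constraint on $\lambda^v$ can be ignored. By fact A2, $D$ annihilates the indicator of each level set of $\eta$. Hence

$$D\prod_y\exp\langle\theta,\lambda^{vy}(\cdot,x_y)\rangle=0\qquad\text{for all }\theta\in\mathbb R^{r_v}. \tag{7}$$

(i) For each $y_l$, take the difference between two categories whose columns in $\lambda^{vy_l}$ differ. For generic $\theta$, the left side of (7) is a product of non-zero factors, which is a contradiction.

(ii) Suppose that (7) holds for every cycle difference. Put $A_k=\langle\theta,\lambda^{va}(\cdot,k)\rangle$ and $B_k=\langle\theta,\lambda^{vb}(\cdot,k)\rangle$. Choose $\theta$ so that $A$ takes at least three values and neither $B$ nor $A-B$ is constant. Applied to $s\theta$ with $s\ne0$, equation (7) says that the centred versions of the vectors $e^{sA}$ and $e^{sB}$ are proportional. Thus $B$ is a strictly monotone function of $A$, and whenever $A_k<A_l<A_m$,

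$$\frac{e^{sA_m}-e^{sA_l}}{e^{sA_l}-e^{sA_k}}=\frac{e^{sB_m}-e^{sB_l}}{e^{sB_l}-e^{sB_k}}.$$

Letting $s\to\infty$ shows that $B$ is increasing and that $B_m-B_l=A_m-A_l$. Letting $s\to-\infty$ gives $B_l-B_k=A_l-A_k$. So $A-B$ is constant, which is a contradiction. ∎

### 4.2. Proof of theorem 1

There are finitely many coloured DAGs on $O$, up to the names of the colours. Each statement $p_O\in\mathcal M(H)$ asserts that finitely many real-analytic functions of $\alpha$ vanish. When it holds for all $\alpha$, the statements $\lambda^{vy}=0$ and $\zeta_v\in\mathcal A(H)$ are of the same type. By fact A1, there is one null set outside which each of these statements holds only if it holds for all $\alpha$.

Take $\alpha$ outside this set, and let $p_O\in\mathcal M(H)$. Then the model holds for all main effects. Moreover, inactive parents stay inactive and uncertified nodes stay uncertified as the main effects vary. Fix an ordering of $O$ compatible with $H$. For a given $v$, let $B$ be the set of nodes before $v$ in this ordering, and put $R=B\cup\{v\}$.

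*Proof of (i).* We show by induction along this ordering that the regression of each certified node equals its mechanism for all $\alpha$. By a *contrast* we mean a linear functional that vanishes on $\mathcal A(H)$.

Let $v$ be certified. Modulo $\mathcal A(H)$, the function $\log p(x_B)$ is minus the sum of the normalizers of the certified nodes in $B$. By induction, each of these depends only on the main effect of its own node. So $D\log p(x_B)$ is free of $\alpha_v$ for every contrast $D$. For any category $j$, equation (1) gives $D\log p(j\mid x_B)=-D\zeta_v$. Therefore

$$D\log p(x_B,j)+D\zeta_v\quad\text{is free of }\alpha_v.$$

Freezing $v$ at $j$ sends $p(j\mid x_B)$ to 1 and $D\zeta_v$ to 0. We obtain the implication

$$D\log p(x_B,j)\text{ is free of }\alpha_v\quad\Longrightarrow\quad D\zeta_v=0\text{ for all }\alpha. \tag{8}$$

Suppose that $v$ has a direct cause outside $R$, and take $j$ from proposition 1. By (4), $\log p(x_B,j)$ is the sum of a term free of $\alpha_v$ and a function of at most one coordinate. Every contrast annihilates the latter. Thus (8) gives $\zeta_v\in\mathcal A(H)$, contrary to certification.

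All direct causes of $v$ therefore lie in $B$, and

$$\log p(x_R)=\alpha_v(x_v)-\log\langle t_v,z_v(\cdot\mid x_B)\rangle+\text{a term free of }\alpha_v. \tag{9}$$

In particular, varying $\alpha_v$ moves $\lambda^v$ freely and leaves the matrices $\lambda^{vy}$ unchanged.

Let $y$ be an active parent. We claim that some contrast $D$ annihilates all functions not involving $x_y$, while $D\zeta_v$ is not identically zero. A certified node has at least two active parents. If it has three or more, lemma 3(i) supplies a triple difference involving $y$. If it has exactly two, certification means that they are non-adjacent with a non-zero double difference, or are joined by a coloured arrow with a non-zero cycle difference (6). This proves the claim.

If $y$ were not a direct cause, (9) would make $D\log p(x_B,j)$ free of $\alpha_v$, contradicting (8). Hence all active parents are direct causes.

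Let $C\subseteq B$ be the set of direct causes. We have shown that $p(x_v\mid x_B)$ depends only on $x_v$ and $x_C$. It therefore equals $p(x_v\mid x_C)$, which is the mechanism of $v$. This also shows that every direct cause is active, and completes the induction. ∎

*Proof of (ii).* Let $\eta(x_B)$ be the log odds of the second category of $X_v$. Modulo functions of single variables, $\zeta_v$ equals $\phi(\eta)$, where $\phi(s)=\log(1+e^s)$.

Take $m=3$ active parents, or $m=2$ non-adjacent ones. For each, choose two categories across which $\eta$ changes. These $m$ increments are non-zero for almost all $\alpha$. On a non-empty open set of $\alpha$, we also have $\eta<0$ in every cell, as is seen by freezing $v$ at its first category. Choose $\alpha$ with both properties.

The corresponding $m$-fold difference of $\phi(\eta)$ is, up to sign, the integral of $\phi^{(m)}$ over a box of positive volume, with negative argument throughout. Both $\phi''$ and $\phi'''$ are positive on the negative half-line, so the difference is non-zero. It is a contrast. Hence the statement $\zeta_v\in\mathcal A(H)$ fails for some $\alpha$, and so it fails outside the null set. ∎

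*Proof of (iii).* Let $A\subseteq O$, and freeze every node outside $A$ at an arbitrary category. The limiting distribution of $X_A$ is the product of the mechanisms of the nodes in $A$, evaluated at the frozen values. Passing to the limit in (1) shows that the last member of $A$ in the ordering of $H$ has an additive regression on the others.

First take $A=\{v,a,b\}$, where $a$ and $b$ are direct causes of $v$. Whichever node is last, the limiting table has no three-factor interaction. The mechanisms of $a$ and $b$ do not involve $x_v$, and the frozen values are arbitrary. So the mechanism of $v$ is additive.

Next take $A=\{v,a,b,c\}$, with three direct causes. By lemma 3(i), applied to the mechanism of $v$, some difference $\Delta_a\Delta_b\Delta_c\log p$ in the limiting table varies with $\alpha_v$. None of $a$, $b$ and $c$ can then be last. Thus all direct causes of $v$ lie in $B$.

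Taking $A=\{v,a\}$ now shows that each direct cause $a$ is an active parent. Equation (9) holds, so lemma 3(i) gives a triple difference of $\zeta_v$ that is not identically zero. Hence $v$ is certified outside the null set. ∎

### 4.3. Equivalence of coloured DAGs

We can now determine how much of the graph is identified by its model. Call a node *rigid* if it has at least three parents, or exactly two parents that are not joined by a black arrow.

**Theorem 2.** *Let $G$ and $H$ be coloured DAGs on the same variables. Suppose that neither graph has two arrows of the same colour, and that coloured arrows join variables with at least three categories. Then $\mathcal M(G)=\mathcal M(H)$ if and only if*

(i) *the graphs have the same adjacent pairs and the same coloured pairs, and*

(ii) *every node that is rigid in either graph has the same parents in both.*

*Proof. Necessity.* Set all matrices of $G$ to zero except the one on a given arrow. The two variables concerned are then jointly independent of the rest, and their interaction must appear on the same pair in $H$. It can be chosen non-zero. It can also be chosen asymmetric if the arrow is black and joins homologous variables with at least three categories. Exchanging $G$ and $H$ gives (i).

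By lemma 3 and fact A1, the distributions for which all parents in $H$ are active and all rigid nodes of $H$ are certified form an open dense subset of the model. The same holds for $G$. Take a distribution in both subsets, and regard its factorization along $G$ as a causal system without hidden variables. A small change of main effects keeps it in both subsets and moves it outside the null set of theorem 1. By theorem 1(i), each rigid node of $H$ has the same parents in $G$. Symmetry gives (ii).

*Sufficiency.* We use arrow reversals, following Chickering (1995). Let $w$ be a node with no children in $H$. Suppose that $w$ has children in $G$, and let $u$ be the first of them in an ordering compatible with $G$.

By (ii), $w$ is not rigid in $H$. Its neighbours are therefore $u$ and at most one other node, which is joined to $u$ by a black arrow. Likewise, $u$ is not rigid in $G$. There are two cases.

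If $\mathrm{pa}_G(u)=\{w\}$, then $w$ has no parent in $G$. Such a parent would be adjacent to $u$, hence a child of $u$, and would create a cycle.

If $\mathrm{pa}_G(u)=\{w,y\}$, then $y$ is joined to both $w$ and $u$ by black arrows. The choice of $u$ gives $\mathrm{pa}_G(w)=\{y\}$.

In either case, $\zeta_u$ can be absorbed into the unrestricted terms of the regression of $w$. The model for $(X_w,X_u)$, given $X_y$ when it is present, is therefore the log-linear model with all two-factor terms, of which only the term on $\{w,u\}$ may be constrained. This description is symmetric in $w$ and $u$. Reversing $w\to u$ thus preserves the model. It also preserves acyclicity, because $w$ and $u$ have the same other parents. Neither node is rigid before or after the reversal, so (i) and (ii) continue to hold.

After finitely many reversals, $w$ has no children in either graph and has the same regression model in both. Delete $w$ and apply induction on the number of nodes. ∎

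In the criterion of Verma & Pearl (1990), any edge between two parents shields their collider. Here a coloured edge does not shield it, and no edges shield a collider with three parents. All $d!$ complete DAGs on $d\ge3$ nodes are Markov equivalent. With black arrows, the model determines their ordering up to the first three nodes. With a different colour on each arrow, it determines the ordering up to the first two.

## 5. Examples

### 5.1. Three homologous ratings

*Example 1.* Return to the three ratings of section 1. Let $H$ have arrows $a\to b$, $a\to v$ and $b\to v$, of three different colours. Suppose that $p(x_v\mid x_a,x_b)$ is proportional to $W_a(x_v,x_a)W_b(x_v,x_b)$, where

$$W_a=\begin{pmatrix}4&1&1\\1&1&1\\1&1&1\end{pmatrix},\qquad
W_b=\begin{pmatrix}1&4&1\\4&1&1\\1&1&1\end{pmatrix}.$$

Up to functions of single variables, $\zeta_v$ is the entrywise logarithm of $Z=W_a^{\mathsf T}W_b$. We find

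$$\frac{Z_{12}Z_{23}Z_{31}}{Z_{21}Z_{32}Z_{13}}=\frac{18\cdot3\cdot6}{6\cdot6\cdot6}=\frac32,$$

so $v$ is certified. In any causal system that produces this distribution with main effects outside the null set of theorem 1, the direct causes of $v$ are exactly $a$ and $b$.

Node $b$ is not certified, and hidden variables may indeed be present. For instance, a hidden variable having the same association matrix with $X_a$ and $X_b$ gives them a QS margin for all main effects. This is the familiar link with the Rasch model (Tjur, 1982; Agresti, 2002).

*Example 2.* Now let the true system be $a\leftarrow v\to b$, with the same symmetric matrix on both arrows. For all main effects, the margin of $(X_a,X_b)$ is QS and the regression of $X_v$ on these two variables is additive. The model of example 1 therefore holds, although both arrows at $v$ point the wrong way. Here the normalizer is symmetric and $v$ is not certified. Thus the fit of the model alone does not suffice.

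### 5.2. Binary variables

*Example 3.* For three binary variables, every complete DAG with black arrows gives the model of no three-factor interaction. Two adjacent parents are therefore not enough in theorem 1(ii).

For four binary variables, a complete logistic network has 10 parameters and can be tested on five degrees of freedom. Suppose that it holds and that the last regression has three non-zero slopes. Outside the null set of theorem 1, the last variable then has the other three as its only direct causes. No conditional independence is needed.

## 6. Discussion

Free main effects distinguish quasi-symmetry from symmetry, and they also drive the present results. A constraint that holds at generic main effects holds at all of them, including the limits that represent interventions. Unique factorization then prevents omitted variables from reproducing the normalizer of a certified regression.

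Some exceptional set is unavoidable. Any positive distribution can be factorized in any order, and so arises at $\alpha=0$ from a system with that causal order. Theorem 1 says that an explanation contradicting a certified regression does not survive a generic change of its main effects.

The theorem also shows how demanding exact fit is, since a certified node cannot have even a hidden cause that affects nothing else. We give no finite-sample guarantee. Weak hidden causes may produce a lack of fit too small to detect, and the contrasts that certify a node may themselves be small. Bounds on causal error in terms of lack of fit would be useful.

Several extensions remain open. Our fitted regressions have no interactions between regressors, whereas the undirected models of Gottard *et al.* (2011) include higher-order terms. Hidden variables have finitely many categories, and selection of the sample is not considered. For responses with more than two categories, we have not shown that three active parents always imply certification, so definition 2 must be checked. Finally, theorem 1 permits repeated colours but makes no use of the equalities they impose, and theorem 2 excludes them. Such equalities may identify further arrows.

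## References

Agresti, A. (2002). Links between binary and multi-category logit item response models and quasi-symmetric loglinear models. *Ann. Fac. Sci. Toulouse Math. (6)* **11**, 443–454.

Boege, T., Kubjas, K., Misra, P. & Solus, L. (2024). Colored Gaussian DAG models. arXiv:2404.04024.

Caussinus, H. (1966). Contribution à l'analyse statistique des tableaux de corrélation. *Ann. Fac. Sci. Univ. Toulouse* **29**, 77–182.

Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. In *Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence*, 87–98.

Deng, C. & Aragam, B. (2025). Differentiable structure learning and causal discovery for general binary data. arXiv:2509.21658.

Frydenberg, M. (1990). The chain graph Markov property. *Scand. J. Statist.* **17**, 333–353.

Gail, M. H., Wieand, S. & Piantadosi, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika* **71**, 431–444.

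Gottard, A., Marchetti, G. M. & Agresti, A. (2011). Quasi-symmetric graphical log-linear models. *Scand. J. Statist.* **38**, 447–465.

Gu, J., Fu, F. & Zhou, Q. (2019). Penalized estimation of directed acyclic graphs from discrete data. *Stat. Comput.* **29**, 161–176.

Højsgaard, S. & Lauritzen, S. L. (2008). Graphical Gaussian models with edge and vertex symmetries. *J. Roy. Statist. Soc. Ser. B* **70**, 1005–1027.

Janzing, D., Sun, X. & Schölkopf, B. (2009). Distinguishing cause and effect via second order exponential models. arXiv:0910.5561.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. In *Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence*, 411–418.

Neal, R. M. (1992). Connectionist learning of belief networks. *Artificial Intelligence* **56**, 71–113.

Ni, Y. (2022). Bivariate causal discovery for categorical data via classification with optimal label permutation. arXiv:2209.08579.

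Pearl, J. (2009). *Causality*, 2nd edn. Cambridge University Press, Cambridge.

Peters, J. & Bühlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. *Biometrika* **101**, 219–228.

Peters, J., Janzing, D. & Schölkopf, B. (2011). Causal inference on discrete data using additive noise models. *IEEE Trans. Pattern Anal. Mach. Intell.* **33**, 2436–2450.

Shimizu, S., Hoyer, P. O., Hyvärinen, A. & Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *J. Mach. Learn. Res.* **7**, 2003–2030.

Smith, J. Q. & Anderson, P. E. (2008). Conditional independence and chain event graphs. *Artificial Intelligence* **172**, 42–68.

Spirtes, P., Glymour, C. & Scheines, R. (2000). *Causation, prediction, and search*, 2nd edn. MIT Press, Cambridge, MA.

Sun, X., Janzing, D. & Schölkopf, B. (2006). Causal inference by choosing graphs with most plausible Markov kernels. In *Proceedings of the 9th International Symposium on Artificial Intelligence and Mathematics*.

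Tashiro, T., Shimizu, S., Hyvärinen, A. & Washio, T. (2014). ParceLiNGAM: a causal ordering method robust against latent confounders. *Neural Comput.* **26**, 57–83.

Tjur, T. (1982). A connection between Rasch's item analysis model and a multiplicative Poisson model. *Scand. J. Statist.* **9**, 23–30.

Verma, T. & Pearl, J. (1990). Equivalence and synthesis of causal models. In *Proceedings of the 6th Conference on Uncertainty in Artificial Intelligence*.

## Appendix: analytic and algebraic facts

Below, $K$ is a field of real rational functions, possibly $\mathbb R$ itself, and $t$ and $s$ are vectors of further indeterminates.

**A1.** The zero set of a real-analytic function on $\mathbb R^n$ that is not identically zero is closed, is nowhere dense and has Lebesgue measure zero.

**A2.** Let $P_1,\dots,P_m$ be pairwise non-proportional irreducible polynomials in $K[t]$. If the $n_i$ are real and $\sum_i n_i\log|P_i|$ is free of $t$, then every $n_i$ is zero. To see this, differentiate with respect to a coordinate of $t$ occurring in $P_i$ and clear denominators. Then $P_i$ divides $n_i\,\partial P_i\prod_{l\ne i}P_l$, which forces $n_i=0$.

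If the $P_i$ are linear forms, the products $\prod_{l\ne i}P_l$ are linearly independent over $K$, as is seen by restricting to each hyperplane $P_i=0$. Equivalently, the reciprocals $1/P_i$ are linearly independent over $K$.

**A3.** By Gauss's lemma, an irreducible element of $K[s,t]$ of positive degree in $t$ is irreducible in $K(s)[t]$. This applies to every irreducible element of $K[t]$. It also applies to $\sum_k s_kA_k$ when the $A_k\in K[t]$ have positive degree and no common factor. Indeed, that sum has degree one in $s$, so in any factorization one factor is free of $s$ and divides every $A_k$.
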